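# A Short Proof of the Wilks Formula for Quantum State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scholten and Blume-Kohout derived an approximate formula for the expected loglikelihood ratio in tomography of a rank-$r$ state in dimension $d$, assuming isotropic Fisher information. We prove the formula in three short lemmas. When the threshold in it is computed exactly, its error is at most 2, for every rank and every dimension. Their closed-form threshold adds an error of order $r^{11/5}d^{-1/5}$. The main step shows that replacing the random threshold of the maximum likelihood estimate by its median costs at most one degree of freedom.

Choosing a Hilbert space for tomographic data requires knowing how much likelihood a model gains by fitting noise. For a full-rank state, the Wilks theorem [1] gives the answer: the loglikelihood ratio $\lambda$ has asymptotic mean $d^2-1$. For a rank-deficient state, positivity makes the mean smaller. The main result of Scholten and Blume-Kohout [2, Eq. (19)] is a formula for this smaller value. They obtain it through a sequence of approximations and confirm it numerically. Their method was later adapted to projected least squares [3], but we know of no error bound for the formula.

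Two general ideas bear on the problem. Likelihood ratios at a boundary point are governed by the tangent cone, as shown by Chernoff [4] (see [5] for semidefinite constraints). The mean squared projection of a Gaussian onto a cone can be bounded above by fixing a Lagrange multiplier, a standard device in compressed sensing [6, 7]. The loss from fixing it is estimated in [7–9], by bounds that can grow with the dimension. This paper asks: *can one fixed multiplier replace the whole sequence of approximations, with an error independent of dimension?*

It can. Section I states the result. Section II reduces $\lambda$ to a Gaussian optimization problem, and Section III evaluates its mean. Section IV compares the proof with the original derivation.

## I. Introduction – The Loglikelihood Ratio in Tomography

Let $\mathcal M_d$ be the set of $d\times d$ density matrices, $d\ge2$. Let $\rho_0\in\mathcal M_d$ have rank $r$, and put $n=d-r$. For Hermitian matrices we write $A\cdot B=\mathrm{Tr}(AB)$ and $\|A\|^2=A\cdot A$. Angle brackets denote expectations, and $y_+=\max(y,0)$.

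Each of $N$ copies of $\rho_0$ is measured with a POVM $\{E_j\}$. If $\mathcal L$ is the likelihood of the outcomes, then

$$
\lambda=2\log\frac{\max_{\rho\in\mathcal M_d}\mathcal L(\rho)}{\mathcal L(\rho_0)}.
$$

As in [2], we assume *isotropic Fisher information*. That is, the probabilities $p_j=\rho_0\cdot E_j$ are positive, and for some $c>0$,

$$
\sum_j\frac{(E_j\cdot X)^2}{p_j}=c\|X\|^2\qquad\text{for all traceless Hermitian }X. \tag{1}
$$

For continuous outcomes, read the sum as an integral.

Let $\sigma(\kappa)=\frac1{2\pi}\sqrt{(4n-\kappa^2)_+}$ be the semicircle density of total mass $n$, and define

$$
\Phi(t)=2rd-r^2+rt^2+\int(\kappa-t)_+^2\,\sigma(\kappa)\,d\kappa. \tag{2}
$$

For $n\ge1$ and $|t|\le2\sqrt n$, the substitution $\kappa=2\sqrt n\cos\theta$ gives

$$
\Phi(t)=2rd-r^2+rt^2+\frac{n(n+t^2)}{\pi}\arccos\frac{t}{2\sqrt n}-\frac{t(t^2+26n)}{24\pi}\sqrt{4n-t^2}.
$$

The main result of [2] is that $\langle\lambda\rangle\approx\Phi(z)$ for large $N$ and $r\ll d/2$, where

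$$
z=2\sqrt n\Big(1-\frac x2+\frac{x^2}{10}-\frac{x^3}{200}\Big),\qquad x=\Big(\frac{15\pi r}{2n}\Big)^{2/5}. \tag{3}
$$

This $z$ is their approximate solution of the threshold equation $rt=\int(\kappa-t)_+\sigma(\kappa)\,d\kappa$. That equation says $\Phi'(t)=0$, so its exact solution $z_*$ is the minimizer of the strictly convex function $\Phi$.

**Theorem.** *Under (1), the limit $\lambda_\infty=\lim_{N\to\infty}\langle\lambda\rangle$ exists, and for all $1\le r\le d$,*

$$
\Phi(z_*)-2\le\lambda_\infty\le\Phi(z_*)+1. \tag{4}
$$

*For $r\le d/2$, both $\Phi(z)$ and*

$$
rd\Big[6-\frac{20}{7}\Big(\frac{15\pi r}{2d}\Big)^{2/5}+\frac{20}{21}\Big(\frac{15\pi r}{2d}\Big)^{4/5}\Big]-5r^2 \tag{5}
$$

*differ from $\Phi(z_*)$ by at most $Cr^{11/5}d^{-1/5}$, where $C$ is an absolute constant.*

Expression (5) is the large-$d$ form of the result given in [2].

## II. Reducing the Likelihood to a Cone

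### A. Definitions and Overview

Write $X_{\ker}$ for the block of $X$ on the kernel of $\rho_0$. Define

$$
T=\{X=X^\dagger:\ \mathrm{Tr}X=0,\ X_{\ker}\ge0\},\qquad
\Lambda(G)=\max_{X\in T}\big(2G\cdot X-\|X\|^2\big).
$$

From now on, $G$ is a standard Gaussian vector in the $d^2$-dimensional space of Hermitian matrices, that is, a GUE matrix. Since $T$ consists of traceless matrices, $\Lambda(G)$ depends only on the traceless part of $G$.

**Lemma 1.** *As $N\to\infty$, $\lambda$ converges in distribution to $\Lambda(G)$, and $\langle\lambda\rangle\to\langle\Lambda(G)\rangle$.*

The first assertion is the tangent-cone limit of [2, 4]. We prove it directly, in a way that also gives convergence of the mean.

### B. Technical Details

*Proof of Lemma 1.* Let $S_i$ be the traceless part of $E_j/p_j$, where $j$ is the $i$th outcome. Put $\epsilon=(cN)^{-1/2}$ and $G_N=\epsilon\sum_iS_i$. By (1), $G_N$ has mean zero and identity covariance on the traceless matrices. By the central limit theorem, it converges in distribution to the traceless part of $G$. Writing $\rho=\rho_0+\epsilon X$, we see that $\lambda$ is the maximum over $T_N=(\mathcal M_d-\rho_0)/\epsilon$ of

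$$
\ell(X)=2\sum_i\log(1+u_i),\qquad u_i=\epsilon\,S_i\cdot X.
$$

*A quadratic upper bound.* Choose $B$ so large that the outcomes with $\|S_i\|\le B$ contribute at least $\frac34c\|X\|^2$ to (1). By Hoeffding's inequality, applied to each entry of the quadratic form, the event

$$
\sum_{i:\,\|S_i\|\le B}u_i^2\ge\tfrac12\|X\|^2\quad\text{for all traceless }X
$$

fails with probability exponentially small in $N$. On $T_N$ we have $\|\epsilon X\|\le2$, so these terms satisfy $u_i\le2B$, and hence $2\log(1+u_i)\le2u_i-u_i^2/(1+2B)$. For the other terms use $\log(1+u_i)\le u_i$. On the event, therefore,

$$
\ell(X)\le2G_N\cdot X-\|X\|^2/a,\qquad a=2+4B.
$$

Since $\ell(0)=0$, every maximizer then has $\|X\|\le2a\|G_N\|$, and $0\le\lambda\le a\|G_N\|^2$.

Off the event, $\lambda\le4\|G_N\|/\epsilon$, which contributes $o(1)$ to the mean by Cauchy–Schwarz. The variables $\|G_N\|^2$ are uniformly integrable, because they have the same mean as their limit in distribution. So $\lambda$ is uniformly integrable too, and it remains to prove convergence in distribution.

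*The limit.* The $S_i$ have finite variance. Thus $\max_i|u_i|\to0$ and $\sum_iu_i^2\to\|X\|^2$ in probability, uniformly for bounded $X$. Taylor's theorem gives $\ell(X)=2G_N\cdot X-\|X\|^2+o_P(1)$, with the same uniformity. The maximizers of $\ell$ and of this quadratic are bounded in probability. Hence $\lambda=\Lambda_N(G_N)+o_P(1)$, where $\Lambda_N$ is defined like $\Lambda$ with $T_N$ in place of $T$.

The sets $T_N\subset T$ increase with $N$. By the Schur complement criterion, their union contains every traceless $X$ with $X_{\ker}>0$, so it is dense in $T$. By Dini's theorem, $\Lambda_N\to\Lambda$ uniformly on bounded sets. The lemma follows. ∎

## III. Evaluating the Mean

### A. Fixing the Threshold

For real $t$, subtract $t\mathbb 1$ from $G$ and set the negative eigenvalues of the kernel block to zero. Call the result $X_t$. This is the truncation of [10], applied to a single block. Thus

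$$
G=t\mathbb 1+X_t+Y_t,
$$

where $(X_t)_{\ker}\ge0$, the matrix $Y_t\le0$ is supported on the kernel, and $X_t\cdot Y_t=0$.

**Lemma 2.** *Let $m=\inf_t\langle\|X_t\|^2\rangle$. Then $m-1\le\langle\Lambda(G)\rangle\le m$.*

We use the Gaussian isoperimetric inequality [11]: if a closed set $A$ has $\Pr(G\in A)\ge\frac12$, then $\Pr(\mathrm{dist}(G,A)>y)\le\Pr(\gamma>y)$ for all $y\ge0$, where $\gamma\sim\mathcal N(0,1)$. In particular,

$$
\langle\mathrm{dist}(G,A)^2\rangle\le\tfrac12. \tag{6}
$$

*Proof.* For every $t$ and every $X\in T$,

$$
2G\cdot X-\|X\|^2\le2X_t\cdot X-\|X\|^2\le\|X_t\|^2.
$$

This gives the upper bound, as in [6, 7].

For the lower bound, let $Z_t=\{G':\mathrm{Tr}X_t(G')=0\}$. Take any $G'\in Z_t$, with decomposition $G'=t\mathbb 1+X'+Y'$, and put $D=G-G'$. Since $X'\in T$ and $G'\cdot X'=\|X'\|^2$,

$$
\Lambda(G)\ge2G\cdot X'-\|X'\|^2=\|X'+D\|^2-\|D\|^2.
$$

Now $X'+D=X_t+Y_t-Y'$. Its inner product with $X_t$ is at least $\|X_t\|^2$, so its norm is at least $\|X_t\|$. Optimizing over $G'$ yields

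$$
\Lambda(G)\ge\|X_t\|^2-\mathrm{dist}(G,Z_t)^2. \tag{7}
$$

It remains to choose $t$. The function $\mathrm{Tr}X_t$ is continuous in $(t,G)$. Because $r\ge1$, it decreases strictly in $t$ from $+\infty$ to $-\infty$, so it has a unique zero $\tau(G)$. Let $t$ be a median of $\tau(G)$.

The closed sets $A_\pm=\{G':\pm\mathrm{Tr}X_t(G')\ge0\}$ then both have probability at least $\frac12$. The point $G$ lies in one of them, and any segment from $G$ to the other meets $Z_t$. Therefore

$$
\mathrm{dist}(G,Z_t)^2\le\mathrm{dist}(G,A_+)^2+\mathrm{dist}(G,A_-)^2.
$$

By (6), the right side has mean at most 1. Averaging (7) completes the proof. ∎

### B. Computing $\langle\|X_t\|^2\rangle$

Outside the kernel block, $X_t$ has $d^2-n^2=2rd-r^2$ entries, each of unit variance. The $r$ diagonal ones have mean $-t$, and the others have mean zero. So

$$
\langle\|X_t\|^2\rangle=2rd-r^2+rt^2+\int(\kappa-t)_+^2\,\mu(\kappa)\,d\kappa, \tag{8}
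$$

where $\mu$ is the mean eigenvalue density of the $n\times n$ GUE matrix $G_{\ker}$. This is (2) with $\mu$ in place of $\sigma$.

**Lemma 3.** *For all $n\ge0$ and all real $t$, $\big|\langle\|X_t\|^2\rangle-\Phi(t)\big|\le1$.*

We use two facts about special functions.

- The density $\mu$ is a polynomial times a Gaussian, and satisfies $\mu'''+(4n-\kappa^2)\mu'+\kappa\mu=0$. This identity is due to Götze and Tikhomirov [12]; see also [13, Prop. 2.2], with the variable rescaled by $\sqrt n$. Both papers use it to compare $\mu$ with $\sigma$.
- The Bessel function $J_1$ satisfies $|J_1(y)|\le\min(y/2,\,0.79\,y^{-1/3})$ for $y>0$; the second bound is Landau's [14]. Splitting at $y=2$ gives $\int_0^\infty|J_1(y)|\,dy/y<2.9$.

*Proof.* We may assume $n\ge1$. Let $f$ and $g$ be the cosine transforms of $\mu$ and $\sigma$, so that $g(s)=\sqrt n\,J_1(2\sqrt n\,s)/s$. Put $\delta=f-g$.

Both densities are even, with mass $n$ and second moment $n^2$. Integrate the identity

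$$
y_+^2=\frac{y^2}2+\frac2\pi\int_0^\infty\frac{sy-\sin sy}{s^3}\,ds,\qquad y=\kappa-t,
$$

against $\mu-\sigma$. The double integral converges absolutely and the polynomial terms cancel, leaving

$$
\langle\|X_t\|^2\rangle-\Phi(t)=\frac2\pi\int_0^\infty\frac{\delta(s)\sin st}{s^3}\,ds. \tag{9}
$$

The equation for $\mu$ transforms into $f''+3f'/s+(4n-s^2)f=0$, while Bessel's equation gives $g''+3g'/s+4ng=0$. Subtracting,

$$
\delta''+3\delta'/s+(4n-s^2)\delta=s^2g.
$$

The energy $W=\delta'^2+(4n-s^2)\delta^2$ vanishes at $s=0$. For $0<s\le\sqrt{2n}$ it satisfies

$$
W'=2s^2g\delta'-6\delta'^2/s-2s\delta^2\le2s^2|g|\sqrt W.
$$

On this interval, therefore, $\sqrt{2n}\,|\delta(s)|\le\sqrt{W(s)}\le\int_0^sy^2|g(y)|\,dy$. For larger $s$ use $|\delta|\le2n$. Exchanging the order of integration, we find that (9) has absolute value at most

$$
\frac2\pi\Big(\frac1{2\sqrt{2n}}\int_0^\infty|g(y)|\,dy+\frac12\Big)\le\frac2\pi\Big(\frac{2.9}{2\sqrt2}+\frac12\Big)<1. \qquad ∎
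$$

### C. The Resulting Expression for $\langle\lambda\rangle$

*Proof of the Theorem.* Lemmas 1 and 2 give $m-1\le\lambda_\infty\le m$, and Lemma 3 gives $|m-\Phi(z_*)|\le1$. This proves (4).

The closed forms follow from a Taylor expansion. With $x$ as in (3), substitute $t=\sqrt n(2-xv)$ and $\kappa=\sqrt n(2-xvw)$ in (2). For $(v,x)$ near $(1,0)$, this gives $\Phi(t)=6rd-5r^2+rnx\,h(v,x)$, where

$$
\begin{aligned}
h(v,x)&=-4v+xv^2+\frac{15}2v^{7/2}\int_0^1(1-w)^2\sqrt{w(1-xvw/4)}\,dw\\
&=-4v+\frac87v^{7/2}+x\Big(v^2-\frac{v^{9/2}}{21}\Big)+O(x^2).
\end{aligned}
$$

The function $h$ is smooth near $(1,0)$. At that point $h_v=0$, $h_{vv}=10$ and $h_{vx}=25/14$. By the implicit function theorem and the convexity of $\Phi$, the minimizer $z_*$ corresponds to $v=1-5x/28+O(x^2)$. The value $z$ corresponds to $v=1-x/5+x^2/100$.

For any $v=1+O(x)$, we have $h=-\frac{20}7+\frac{20}{21}x+O(x^2)$. So for small $x$, both $\Phi(z_*)$ and $\Phi(z)$ equal

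$$
6rd-5r^2+rn\Big(-\frac{20}7x+\frac{20}{21}x^2\Big)+O(rnx^3).
$$

Replacing $n$ by $d$, including inside $x$, changes this by $O(rnx^{7/2})$ and gives (5). Finally, $rnx^3$ is of order $r^{11/5}d^{-1/5}$ for $r\le d/2$. If $x$ is bounded away from zero, this error has order $d^2$ and all three expressions are $O(d^2)$, so it suffices to enlarge $C$. ∎

## IV. Comparison to the Original Derivation

The derivation in [2] introduces an unconstrained estimate, separates its entries into an "L" and a "kite", and approximates its eigenbasis. Here the exact identity (8) does that bookkeeping. It then replaces the kernel eigenvalues by their mean order statistics, those by semicircle quantiles, and the quantiles by a continuum, and it discards the fluctuations of the trace and of the threshold. Inequality (7) makes these steps unnecessary. Once the threshold is a constant, only the mean eigenvalue density enters, and nothing need be known about individual eigenvalues or their correlations.

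Neither error term in the Theorem can be dropped. At $r=d$ we have $\Phi(z_*)=d^2$ and $\lambda_\infty=d^2-1$, so some additive constant is needed in (4), and the constant in Lemma 2 is optimal. Also, the two values of $v$ above differ by $3x/140+O(x^2)$, so

$$
\Phi(z)-\Phi(z_*)=\Big(\frac9{3920}+O(x)\Big)rnx^3.
$$

The second error therefore comes from the closed form (3) itself.

## V. Conclusions and Discussion

With its threshold equation solved exactly, the formula of Scholten and Blume-Kohout is accurate to within 2 at every rank. The low-rank restriction is needed only for the closed forms. For nested models with isotropic information, subtracting two instances of (4) determines the asymptotic mean of the loglikelihood ratio between them to within 3.

The result concerns the limit $N\to\infty$ under isotropy, which is the setting of the derivation in [2]. We do not show that the bounded error in (4) vanishes as $d\to\infty$ at fixed rank. The agreement observed numerically in [2] for heterodyne tomography, which is anisotropic, also lies outside the Theorem.
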